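\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\CAL}{\mathsf{Cal}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cD}{\mathcal D}
\newcommand{\one}{\mathbf 1}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\en}[1]{\left\|#1\right\|_{\mathrm E}}
\title{High-Dimensional Online Calibration from Adaptive Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online calibration when error is measured in an arbitrary unconditional norm on $\R^d$, meaning any norm that depends only on the magnitudes of the coordinates. The harmonic algorithm of Fishelson and Mohri reaches a fixed accuracy in $\exp(O(\sqrt d))$ rounds. We prove that the worst-case horizon for these norms is $\exp(\widetilde\Theta(d^{1/3}))$.

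Our algorithm sorts blocks of time by a few unusually large coordinates and recurses on each class, so its weights depend on the data. This is necessary. For some unconditional norm, every averaging-and-replay algorithm whose weights are fixed in advance needs $\exp(d^{1/2-o(1)})$ rounds.

The upper bound also holds for every polytope with a linear programming formulation of size $d$, and for every Blackwell approachability problem with outcomes in such a polytope.
\end{abstract}

\section{Introduction}

A retailer forecasts tomorrow's demand for $d$ products. The forecasts are \emph{calibrated} if, over the days that share a forecast, average demand is close to that forecast. The meaning of ``close'' depends on how the forecasts are used. The retailer might care about the worst product, the ten worst products, or the total error in the worst warehouse. Each of these is an \emph{unconditional norm}: changing the signs of coordinates does not affect it. Equivalently, $|z|\le|z'|$ coordinatewise implies $\|z\|\le\|z'\|$.

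Foster and Vohra~\cite{FV} showed that a forecaster can be calibrated against an adversary, and methods based on nets need $(1/\varepsilon)^{O(d)}$ rounds to reach error $\varepsilon$. Fishelson and Mohri~\cite{FM} found a much faster method. It stores harmonic averages of past outcomes and replays them with harmonic probabilities. It needs $d^{O(1/\varepsilon)}$ rounds on the cube and the simplex, and $\exp(O(\sqrt d/\varepsilon))$ rounds for a general norm.

There is considerable evidence that harmonic weights cannot be improved. For every norm, they minimize the matrix objective of~\cite{FM} up to a constant factor. For $\ell_p$ balls of sufficiently high dimension, no forecaster of any kind improves their exponent by more than a constant factor~\cite{Tang}. We show that on other unconditional norms, weights chosen from the data improve the exponent by a power of $d$.

\paragraph{Our results.}
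We determine the worst-case horizon over unconditional norms at every sufficiently small fixed accuracy, up to logarithmic factors in the exponent.

\begin{theorem}[Adaptive weights]\label{thm:upper}
Let $\cY$ be a nonempty compact convex subset of the unit ball of an unconditional norm on $\R^d$, and let $0<\varepsilon\le1$. For an absolute constant $C$, an explicit forecaster is $\varepsilon$-calibrated on every outcome sequence at every horizon
\begin{equation}\label{eq:horizon}
T\ge\exp\bigl(C\,d^{1/3}\,\varepsilon^{-7/3}\log^4(2d/\varepsilon)\bigr).
\end{equation}
\end{theorem}

\begin{theorem}[Optimality of the exponent]\label{thm:lower}
There is an absolute $c>0$ such that, for all large $d$, some unconditional norm on $\R^d$ has the following property. On its unit ball, every forecaster can be forced to incur average calibration error at least $1/8$ at any horizon $T\le\exp(cd^{1/3})$.
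\end{theorem}

\begin{table}[htbp]
\centering\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Forecasters}&\textbf{Earlier lower bound}&\textbf{Earlier upper bound}&\textbf{This work}\\\hline
Fixed weights&$d^{\Omega(1)}$ \cite{Tang}&$\exp(O(\sqrt d))$ \cite{FM}&$\ge\exp(d^{1/2-o(1)})$\\\hline
Unrestricted&$d^{\Omega(1)}$ \cite{Tang}&$\exp(O(\sqrt d))$ \cite{FM}&$\exp(\widetilde\Theta(d^{1/3}))$\\\hline
\end{tabular}
\caption{Rounds needed at a small fixed accuracy, for the worst unconditional norm on $\R^d$.}
\end{table}

\paragraph{Setting.}
We use the protocol of~\cite{FM}. In round $t=0,\ldots,T-1$, the forecaster announces a finitely supported distribution $\mu_t$ on $\cY$. The adversary sees it and picks $y_t\in\cY$. The calibration error is
\[
\CAL_T=\sum_p\Bigl\|\sum_{t<T}\mu_t(p)(y_t-p)\Bigr\|,
\]
and the forecaster is $\varepsilon$-calibrated if $\CAL_T\le\varepsilon T$. Absolute values, positive parts and inequalities of vectors are taken coordinatewise.

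\paragraph{The algorithm.}
Suppose the outcomes are nonnegative. We begin with a tree version of harmonic replay that uses $\ell$ time scales. Ignoring logarithms, its error in a coordinate is at most $1/\ell$ times the largest average of that coordinate over a nearby block of time. A coordinate therefore matters only if it rises to about $\ell$ times its overall mean. At a typical time, about $d/\ell$ coordinates do so. We charge each of them to the coarsest scale at which it rises. A typical block is then charged with about $d/\ell^2$ coordinates, and we use these coordinates and their heights as its \emph{label}.

Next we sort the blocks by label and run the algorithm recursively on each class. The number of classes is $\exp(\widetilde O(d/\ell^2))$, and the tree needs $\exp(\widetilde O(\ell))$ rounds. These costs balance at $\ell=d^{1/3}$.

Every block with label $c$ has average at least $c$. The recursive call for that class thus makes errors only on the excess $y-c$, while the first stage's error is controlled by $c$ itself. The two bounds add up to a single outcome. After $m$ stages the \emph{sum} of the errors is still controlled by a single outcome, so mixing the stages divides the error by $m$.

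\paragraph{Why adaptive weights?}
A \emph{fixed-weight algorithm} \cite[Section~2]{FM} uses
\[
p_s=\sum_{t\le s}P_{st}y_t,\qquad \mu_0=\delta_{p_{\rm init}},\qquad \mu_t=\sum_{s<t}Q_{ts}\delta_{p_s}\quad(t\ge1),
\]
where the rows of $P$ and $Q$ are probability vectors chosen before play begins. The harmonic algorithm is one example.

\begin{theorem}[Limits of fixed weights]\label{thm:fixed}
For all large $d$, some unconditional norm on $\R^d$ has the following property. On its unit ball, for every $T\le\exp(d^{1/2-o(1)})$, every fixed-weight algorithm has $\CAL_T\ge(T-1)/2$ on some outcome sequence.
\end{theorem}

\paragraph{Polytopes and approachability.}
The bound \eqref{eq:horizon} also holds for any affine image of a polytope with $d$ facets. Examples include flow polytopes and the strategy sets of extensive-form games. Responding to these forecasts solves every approachability problem with such an outcome set, whatever the action set.

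\paragraph{What remains open.}
Our upper bound uses the coordinatewise order. For completely arbitrary norms, we know only that the worst-case exponent of $d$ lies between $1/3$ and $1/2$. Our dependence on $\varepsilon$ is also worse than that of~\cite{FM}.

\paragraph{Related work.}
Mixing over time scales comes from work on swap regret~\cite{DDFG,PR}. Peng~\cite{Peng} and Fishelson, Golowich, Mohri, and Schneider~\cite{FGMS} brought it to calibration. Storing multiscale averages and replaying them is the idea of~\cite{FM}. That paper also shows that its geometric coefficient $\gamma$ can be $\Omega(d^{1/3})$, but derives no calibration lower bound from this. Tang~\cite{Tang} proves sharp bounds for $\ell_p$ balls, building on a result of Zou for the simplex. Our proof of Theorem~\ref{thm:lower} uses Peng's randomly labeled trees and the fresh-test argument of Zou and Tang, as presented in \cite[Section~1.2]{Tang}.

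Lemma~\ref{lem:local} is a good-$\lambda$ estimate in the style of Burkholder~\cite{Burk}, and the repeated sorting resembles the proof of Szemer\'edi's cube lemma~\cite{Sz}. Lemma~\ref{lem:routing} places a no-regret learner inside Blackwell's potential argument~\cite{Bl}; see~\cite{MMOSZ} for a related two-stage scheme. Bourgain~\cite{Bo} and Qiu~\cite{Qiu} constructed unconditional norms with large martingale-transform constants. Our construction for Theorem~\ref{thm:fixed} instead compares fingerprints of prefixes, as in protocols for the greater-than function~\cite{Nisan}.

\paragraph{Organization.}
Section~\ref{sec:labels} defines the labels and analyzes one stage. Section~\ref{sec:replay} gives the algorithm and proves Theorem~\ref{thm:upper}. Sections~\ref{sec:lower} and~\ref{sec:fixed} prove the lower bounds. Section~\ref{sec:app} treats polytopes and approachability.

\section{Sparse Labels for Blocks of Time}\label{sec:labels}

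\subsection{Normalization and Parameters}

We may assume that $\cY\subset\R_{\ge0}^d$, at the cost of doubling $d$. To see this, give $\R^{2d}$ the unconditional norm $\|(u,v)\|=\||u|+|v|\|$ and forecast over
\[
\{(u,v)\ge0:\ u-v\in\cY,\ \|u+v\|\le1\}.
\]
Represent each outcome by its positive and negative parts. The contraction $(u,v)\mapsto u-v$ carries forecasts back to $\cY$ without increasing calibration error.

Rescale the coordinates so that the standard basis vectors have norm one. Then $\|z\|_\infty\le\|z\|\le\|z\|_1$, and $\cY\subset[0,1]^d$. John's theorem gives a Euclidean norm with
\[
\|z\|\le\en z\le\sqrt d\,\|z\|.
\]
Extend it to $\R^{d+1}$ by one orthogonal unit coordinate, and write $\widehat y=(y,1)$. Then $\en{\widehat y}\le\rho:=\sqrt{d+1}$ for all $y\in\cY$.

Let $\Lambda$ be the set of powers of two in $[1/d,1]$. With natural logarithms, put
\[
G=16\log\frac{3d|\Lambda|}{\varepsilon},\quad
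m=\Bigl\lceil\frac{8G}\varepsilon\Bigr\rceil,\quad
\ell=\bigl\lceil d^{1/3}m^{4/3}\bigr\rceil,\quad
h=\frac\ell m\ge1,\quad
N=(1+d|\Lambda|)^\ell .
\]
Let $B$ be the least positive integer with
\begin{equation}\label{eq:B}
\rho\Bigl(\frac{12\ell}B+\frac{3+\sqrt{2\log N}}{\sqrt B}\Bigr)\le\frac\varepsilon m ,
\end{equation}
and put $n=B^{\ell+1}$. Note that $\log B=O(\log(2d/\varepsilon))$.

\subsection{Blocks and Their Neighbors}

For $1\le i\le\ell$, a \emph{block} of level $i$ is an interval of rounds $[kB^i,(k+1)B^i)$. An \emph{epoch} is an interval $[kn,(k+1)n)$. Each epoch is the root of a $B$-ary tree of blocks. Number the children of a node $0,\ldots,B-1$. If $v$ is child $a$, let $v^-$ and $v^+$ be the children $a-1$ and $a+2$ of the same parent, modulo $B$. Write $y(v)$ for the average outcome on $v$.

For a round $s$, let $v_i=v_i(s)$ be the level-$i$ block containing it, and let $v_{\ell+1}$ be its epoch. Call $s$ \emph{regular} if the child numbers of $v_1,\ldots,v_\ell$ all lie in $\{1,\ldots,B-4\}$. In that case no neighbor $v_i^\pm$ wraps around or is a last child. The fraction of irregular rounds in an epoch is at most $4\ell/B\le\varepsilon$.

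The first stage of the algorithm forecasts the blocks $v_i^+$ from the blocks $v_i^-$. Its error is
\[
u_s=\frac1\ell\sum_{i=1}^\ell\bigl(y(v_i^+)-y(v_i^-)\bigr).
\]
In this section and the next, the outcome sequence is fixed. Probabilities and expectations refer to a round $s$ drawn uniformly from one or more complete epochs.

\begin{lemma}[Cancellation across levels]\label{lem:orth}
For any function $F$ from blocks to $\R^d$, the random vectors $F(v_i^+)-F(v_i^-)$, $1\le i\le\ell$, are orthogonal in $L^2$ with respect to $\en\cdot$. Moreover, $\E\en{u_s}^2\le4d/\ell^2$.
\end{lemma}
\begin{proof}
Reveal $v_{\ell+1},v_\ell,\ldots,v_1$ in this order. Given $v_{i+1}$, each of $v_i^+$ and $v_i^-$ is a uniform child. The vectors are therefore martingale differences. For the same reason,
\[
\E\en{y(v_i^+)-y(v_i^-)}^2\le4\,\E\en{y(v_i)-y(v_{i+1})}^2 .
\]
The right sides sum to at most $4d$, because $y(v_i)$ is a martingale with $\en{y(v_i)}\le\sqrt d$.
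\end{proof}

Fix a \emph{floor} $g\ge0$, and suppose that every outcome satisfies $y_t\ge g$. Put $x_t=y_t-g$ and $x(v)=y(v)-g$. These vectors lie in $[0,1]^d$ and have norm at most one. For a coordinate $e$, define
\[
M_e(s)=\max_{i\le\ell}\max\{x_e(v_i^-),\,x_e(v_i^+)\}.
\]

\begin{lemma}[The error is controlled locally]\label{lem:local}
With probability at least $1-\varepsilon$, every coordinate $e$ satisfies $|u_{s,e}|\le2G\max\{M_e(s),1/d\}$.
\end{lemma}
\begin{proof}
Fix $e$ and $\lambda\in\Lambda$. Put
\[
X(v)=\min\{x_e(v)/\lambda,1\},\qquad D_i=X(v_i^+)-X(v_i^-),\qquad \psi(\xi)=2\xi-\xi^2 .
\]
Write $\E_i$ for expectation given $v_{i+1}$, and let $V$ be the conditional variance of $X(v_i)$. Concavity gives $\E_iX(v_i)\le X(v_{i+1})$. Since $\psi$ increases on $[0,1]$,
\[
\E_i\psi(X(v_i))=\psi(\E_iX(v_i))-V\le\psi(X(v_{i+1}))-V .
\]
Both $D_i$ and $\psi(X(v_i))-\E_i\psi(X(v_i))$ have conditional mean zero, magnitude at most one, and conditional standard deviation at most $2\sqrt V$. For either sign, the variable
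\[
U=\tfrac1{16}\bigl(\pm D_i+\psi(X(v_i))-\E_i\psi(X(v_i))\bigr)
\]
thus satisfies $\E_i\exp U\le1+\E_iU^2\le\exp(V/16)$. Consequently
\[
\E_i\exp\Bigl(\frac{\pm D_i+\psi(X(v_i))}{16}\Bigr)\le\exp\Bigl(\frac{\psi(X(v_{i+1}))}{16}\Bigr).
\]
Iterating gives $\E\exp(\pm\sum_iD_i/16)\le\exp(1/16)$, so $\Pr(|\sum_iD_i|>G)\le3\exp(-G/16)$.

By a union bound, with probability at least $1-\varepsilon$ we have $|\sum_iD_i|\le G$ for all pairs $(e,\lambda)$. Given $e$, take the least $\lambda\in\Lambda$ with $\lambda\ge M_e(s)$. The truncation then has no effect on the blocks $v_i^\pm$, and $\lambda\le2\max\{M_e(s),1/d\}$. Hence
\begin{equation}\label{eq:local}
|u_{s,e}|\le\frac{G\lambda}\ell\le\frac{2G}\ell\max\{M_e(s),1/d\}.
\end{equation}
This proves the lemma in the stronger form \eqref{eq:local}, which is the form we use.
\end{proof}

\subsection{Labels}

For a block $v$, let
\[
r(v)=\frac1d\one+\frac1n\sum_tx_t ,
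\]
where $t$ runs from the start of the epoch to the end of $v$. Say that $v$ is \emph{flagged} for $(e,\lambda)\in[d]\times\Lambda$ if all of the following hold:
\begin{enumerate}
\item $v$ is not a last child;
\item $x_e(v)\ge\lambda\ge h\,r_e(v)$;
\item $x_e(w^-)<\lambda$ for every block $w\supsetneq v$ that is not a first child.
\end{enumerate}
Let $\Delta_e(v)$ be the largest $\lambda$ for which $v$ is flagged for $(e,\lambda)$, or zero if there is none. The \emph{label} $c(v)$ is $\Delta(v)$ if this vector has at most $\ell$ nonzero entries, and is zero otherwise.

There are at most $N$ possible labels. The label of $v$ is known as soon as $v$ ends, and
\begin{equation}\label{eq:floor}
y(v)\ge g+c(v).
\end{equation}

\begin{lemma}[Flags are rare]\label{lem:rare}
For each $(e,\lambda)$, the flagged blocks of an epoch, over all levels, have total length at most $2n/h$.
\end{lemma}
\begin{proof}
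Let $v'$ denote the next sibling of a flagged block $v$. By condition~3, no block strictly inside $v'$ is flagged. If $v$ and $w$ were flagged and $w'\subsetneq v'$, then $w\subsetneq v'$, which is impossible. So the blocks $v'$ are pairwise disjoint. Each lies inside $w\cup w'$ for some maximal flagged block $w$. The total flagged length is therefore at most twice that of the maximal flagged blocks.

The maximal flagged blocks are disjoint, and $x_e$ has average at least $\lambda$ on each. By condition~2 for the latest of them, the sum of $x_{t,e}$ over all of them is at most $n\lambda/h$. Their total length is thus at most $n/h$.
\end{proof}

\begin{proposition}[Labels dominate the error]\label{prop:dom}
Put $\bar c_s=\frac1{2\ell}\sum_{i}\bigl(c(v_i^-)+c(v_i^+)\bigr)$. Then
\[
\E\bigl\|(|u_s|-8G\bar c_s)_+\bigr\|\le6\varepsilon .
\]
\end{proposition}
\begin{proof}
Consider one epoch. Let $r$ be the value of $r(v)$ at its end, so that $\|r\|\le2$.

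Let $s$ be regular and suppose that $M_e(s)>2hr_e$. Choose the power of two with $\lambda\le M_e(s)<2\lambda$. Then $\lambda>hr_e\ge1/d$, so $\lambda\in\Lambda$. Take the largest $i$ at which one of the blocks $v_i^\pm$ has $x_e\ge\lambda$. That block is flagged for $(e,\lambda)$. In all cases, therefore,
\[
\max\{M_e(s),1/d\}\le2hr_e+2\sum_i\bigl(\Delta_e(v_i^-)+\Delta_e(v_i^+)\bigr).
\]
If $s$ is regular and satisfies \eqref{eq:local}, it follows that
\[
|u_s|\le\frac{4G}m\,r+8G\cdot\frac1{2\ell}\sum_i\bigl(\Delta(v_i^-)+\Delta(v_i^+)\bigr).
\]
The first term has norm at most $8G/m\le\varepsilon$.

We now replace $\Delta$ by $c$ in the second term. For a uniform round, level and sign, Lemma~\ref{lem:rare} bounds the expected support size of $\Delta(v_i^\pm)$ by $2d|\Lambda|/(h\ell)$. So $\Delta\ne c$ with probability at most
\[
\frac{2d|\Lambda|m}{\ell^3}\le\frac{2|\Lambda|}{m^3}\le\frac1m .
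\]
Since $\|\Delta(v)\|\le1$, the replacement costs at most $8G/m\le\varepsilon$ in expectation.

The rounds that are irregular or violate \eqref{eq:local} have probability at most $2\varepsilon$. On them, $\|u_s\|\le2$.
\end{proof}

\section{Recursive Replay and the Calibration Rate}\label{sec:replay}

\subsection{Routing Rounds to Classes}

Fix a level $i$. Group the level-$i$ blocks that share a label, in order of arrival, into \emph{batches} of $B$ blocks. A complete batch has $B^{i+1}\le n$ rounds. At any moment, each label has one \emph{open} batch, which may be empty.

We would like each round to be handled by the recursive call for its own label. That label is unknown until the block ends. The next lemma shows that online guesses can produce almost the same totals.

For a complete batch $k$, let $S_k^*$ be the sum of $\widehat y_t$ over its rounds. For an open batch, let $S_k^*=0$.

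\begin{lemma}[Routing]\label{lem:routing}
One can choose distributions $\pi_t^i$ on the open batches of level $i$, each before seeing $y_t$, with the following property. Whenever $T$ is a multiple of $B^i$, the sums $S_k=\sum_{t<T}\pi^i_t(k)\widehat y_t$ satisfy
\[
\sum_k\en{S_k-S_k^*}\le\rho\,\frac{3+\sqrt{2\log N}}{\sqrt B}\,T+2Nn\rho .
\]
\end{lemma}
\begin{proof}
Put $b=B^i$ and $\kappa=b\rho\sqrt B$. Between blocks, let $\Theta_k$ be the current value of $S_k$ minus the sum of $\widehat y_t$ over the blocks placed in batch $k$ so far. Use the potential $\sum_k\varphi(\Theta_k)$, where
\[
\varphi(\Theta)=\sqrt{\kappa^2+\en\Theta^2}-\kappa .
\]
The gradient of $\varphi$ has norm at most one and is $1/\kappa$-Lipschitz.

During each block, run a fresh copy of exponential weights over the open batches. Give batch $k$ the loss $\langle\nabla\varphi(\Theta_k),\widehat y_t\rangle_{\mathrm E}\in[-\rho,\rho]$, with $\Theta_k$ frozen at the start of the block. Its regret over $b$ rounds is at most $\rho\sqrt{2b\log N}$ \cite[Theorem~2.2]{CBL}.

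The first-order change in the potential is exactly the regret against the batch that receives the block. The changes in the vectors $\Theta_k$ have total norm at most $2b\rho$, so the second-order change is at most $(2b\rho)^2/(2\kappa)=2b\rho/\sqrt B$. Since $b\ge B$, the final potential is at most $\rho T(2+\sqrt{2\log N})/\sqrt B$.

At most $T/(bB)+N$ batches are ever open, and $\en{\Theta_k}\le\varphi(\Theta_k)+\kappa$. This adds at most $\rho T/\sqrt B+Nn\rho$. The blocks in the batches that remain open add at most $Nn\rho$ more.
\end{proof}

\subsection{The Algorithm}

For $1\le j\le m$, the procedure $\textsc{Replay}(j,g)$ receives outcomes $y_t\in\cY$ with $y_t\ge g$. Before seeing $y_t$, it stores a forecast $p_t\in\cY$. It also chooses weights $Q_{ts}\ge0$ on the rounds $s\le t-2$, with total at most one. Fix any $p_{\rm init}\in\cY$.

\begin{quote}
\textbf{Procedure $\textsc{Replay}(j,g)$.}

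\emph{Sort.} If $j>1$, keep a copy of $\textsc{Replay}(j-1,g+c)$ for every level and every label $c$. The rounds of this copy are the batches of that level and label. When a batch is completed, pass its average outcome to the copy. Write $p'(v)$ for the forecast that the copy stores for the batch containing $v$.

\emph{Store.} If $s$ is irregular, set $p_s=p_{\rm init}$. Otherwise set
\[
p_s=\frac1\ell\sum_{i=1}^\ell\Bigl(\frac1j\,y(v_i^-)+\frac{j-1}j\,p'(v_i^-)\Bigr).
\]

\emph{Replay.} In round $t$, let $Q_{ts}$ be the probability that the following experiment returns $s$. Choose a uniform level $i$.
\begin{itemize}
\item With probability $1/j$, choose $s$ uniformly from the level-$i$ block two places before the block of $t$.
\item Otherwise, draw an open batch $k$ from $\pi_t^i$. Draw an earlier batch $k'$ using the weights $Q'_{kk'}$ of the corresponding copy. Choose a uniform block $v$ of $k'$, and choose $s$ uniformly from the level-$i$ block immediately after $v$.
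\end{itemize}
Return nothing if $s$ is negative or irregular, or if the copy returns nothing.
\end{quote}

Our forecaster runs $\textsc{Replay}(m,0)$. It announces $\sum_sQ_{ts}\delta_{p_s}$, with any remaining mass placed on $p_{\rm init}$.

The procedure is well defined. By \eqref{eq:floor}, each copy receives outcomes above its floor. For regular $s$, the block $v_i^-$ ends before $s$, and $p'(v_i^-)$ depends only on earlier batches. Finally, $k'\le k-2$ means that a complete batch lies between $v$ and the block of $t$. Hence $s\le t-2$ in both branches of the experiment.

\subsection{The Errors of the Stages Telescope}

Define the convex set
\[
\cD(g)=\{z\in\R^d:\ |z|\le y-g\text{ for some }y\in\cY\}.
\]
Let $R_s=\sum_{t<T}Q_{ts}\widehat y_t$. This vector records the outcomes and the total mass assigned to the stored forecast $p_s$. Distances below are measured in $\|\cdot\|$.

\begin{proposition}\label{prop:main}
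Run $\textsc{Replay}(j,g)$ for $T$ rounds. There are vectors $z_s\in\R^d$, $s<T$, with $\en{z_s}\le2j\rho$, such that, writing $E_s=R_s-\widehat p_s-(z_s/j,0)$,
\begin{align}
\sum_s\en{z_s}^2&\le j^2\,\frac{4d}{\ell^2}\,T,\label{eq:a}\\
\sum_s\dist\bigl(z_s,\,8G\,\cD(g)\bigr)&\le7j\varepsilon T,\label{eq:b}\\
\sum_s\en{E_s}&\le\frac{j\varepsilon}m\,T+(6Nn\rho)^j.\label{eq:c}
\end{align}
\end{proposition}

The important feature is that the factor $8G$ in \eqref{eq:b} does not grow with $j$.

\begin{proof}
We use induction on $j$. Set $z_s=0$ in an unfinished last epoch. That epoch contributes nothing to the left sides of \eqref{eq:a} and \eqref{eq:b}, and at most $2n\rho$ to that of \eqref{eq:c}. We add this amount at the end, and assume for now that $T$ is a positive multiple of $n$.

Apply the induction hypothesis to each copy, with horizon equal to its number of complete batches. Let $z'(v)$ be the resulting vector for the batch containing $v$. Put $z'(v)=0$ if that batch is open or if $j=1$. In these cases $z'(v)\in8G\,\cD(g+c(v))$ by \eqref{eq:floor}. For every $s$, regular or not, define
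\[
z_s=u_s+\frac1\ell\sum_{i}z'(v_i^-).
\]
The bound $\en{z_s}\le2j\rho$ is immediate.

Each of $v_i^\pm$ is a uniform level-$i$ block, and the complete batches of level $i$ are disjoint and of equal size. So for each level and sign, the induction hypothesis gives
\begin{equation}\label{eq:ih}
\E\en{z'(v_i^\pm)}^2\le(j-1)^2\frac{4d}{\ell^2},\qquad
\E\dist\bigl(z'(v_i^\pm),\,8G\,\cD(g+c(v_i^\pm))\bigr)\le7(j-1)\varepsilon .
\end{equation}
Now \eqref{eq:a} follows from Lemma~\ref{lem:orth} and the triangle inequality in $L^2$.

\medskip\noindent\textbf{Proof of \eqref{eq:b}.}
The vector $z_s$ involves only the classes of past neighbors, whereas Proposition~\ref{prop:dom} also needs the labels of future neighbors. We therefore symmetrize:
\[
z_s=u_s+\frac1{2\ell}\sum_i\bigl(z'(v_i^-)+z'(v_i^+)\bigr)+\frac1{2\ell}\sum_i\bigl(z'(v_i^-)-z'(v_i^+)\bigr).
\]
By Lemma~\ref{lem:orth} and \eqref{eq:ih}, the last term has expected norm at most
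\[
\frac{2m\sqrt d}{\ell^{3/2}}\le\frac2m\le\varepsilon .
\]
By Proposition~\ref{prop:dom}, we may replace $u_s$ by a vector $\tilde u_s$ with $|\tilde u_s|\le8G\bar c_s$, at expected cost $6\varepsilon$. By \eqref{eq:ih}, we may replace each $z'(v)$ in the middle term by a vector $\tilde z(v)$ with
\[
|\tilde z(v)|\le8G\bigl(q(v)-g-c(v)\bigr)\quad\text{for some }q(v)\in\cY,
\]
at expected cost $7(j-1)\varepsilon$. The labels now cancel:
\[
\Bigl|\tilde u_s+\frac1{2\ell}\sum_i\bigl(\tilde z(v_i^-)+\tilde z(v_i^+)\bigr)\Bigr|
\le8G\Bigl(\frac1{2\ell}\sum_i\bigl(q(v_i^-)+q(v_i^+)\bigr)-g\Bigr).
\]
Since $\cY$ is convex, the vector inside the absolute value lies in $8G\,\cD(g)$. The three costs sum to $7j\varepsilon$.

\medskip\noindent\textbf{Proof of \eqref{eq:c}.}
An irregular round has $R_s=0$, and so $\en{E_s}\le3\rho$. Together these rounds contribute at most $12\rho\ell T/B$.

Let $s$ be regular, and let $k_i$ be the batch containing $v_i^-$. The replay rule gives
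\[
R_s=\frac1\ell\sum_i\Bigl(\frac1j\,\widehat y(v_i^+)+\frac{j-1}j\,B^{-i-1}\sum_kQ'_{kk_i}S_k\Bigr).
\]
For $j=1$ this shows that $E_s=0$. For $j>1$, note that $B^{-i-1}S_k^*$ is the lifted outcome that the copy receives for a complete batch $k$. Therefore
\[
E_s=\frac{j-1}{j\ell}\sum_i\Bigl(E'_{k_i}+B^{-i-1}\sum_kQ'_{kk_i}(S_k-S_k^*)\Bigr).
\]
Here $E'_{k_i}$ is the copy's own error vector if $k_i$ is complete, and is $-\widehat{p'}(v_i^-)$ if $k_i$ is open.

Fix $i$ and sum over $s$. Each batch occurs as $k_i$ for at most $B^{i+1}\le n$ rounds. By induction, the terms $E'_{k_i}$ contribute at most
\[
\frac{(j-1)\varepsilon}m\,T+Nn(6Nn\rho)^{j-1}+Nn\rho .
\]
The rows of $Q'$ sum to at most one, so the other terms contribute at most $\sum_k\en{S_k-S^*_k}$, which Lemma~\ref{lem:routing} bounds.

Now average over $i$. By \eqref{eq:B}, the terms proportional to $T$ total at most $j\varepsilon T/m$. The rest, including the unfinished epoch, total at most $Nn(6Nn\rho)^{j-1}+5Nn\rho\le(6Nn\rho)^j$.
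\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $j=m$ and $g=0$, and write $E_s=(E_s^y,E_s^0)\in\R^d\times\R$. Then
\[
\sum_tQ_{ts}(y_t-p_s)=\frac{z_s}m+E_s^y-E_s^0\,p_s .
\]
The total remaining mass placed on $p_{\rm init}$ is $-\sum_sE_s^0$, and each unit of it costs at most two. Merging equal forecasts cannot increase the error. By unconditionality, $\cD(0)$ lies in the unit ball. Hence
\[
\CAL_T\le\frac1m\sum_s\|z_s\|+4\sum_s\en{E_s}
\le\Bigl(\frac{8G}m+7\varepsilon+4\varepsilon\Bigr)T+4(6Nn\rho)^m .
\]
This is at most $16\varepsilon T$ once $T\ge(6Nn\rho)^m/\varepsilon$. The logarithm of this threshold is
\[
O\bigl(m\ell\log(2d/\varepsilon)\bigr)=O\bigl(d^{1/3}\varepsilon^{-7/3}\log^{10/3}(2d/\varepsilon)\bigr).
\]
Replacing $\varepsilon$ by $\varepsilon/16$ finishes the proof.
\end{proof}

\section{Optimality of the Exponent}\label{sec:lower}

Both lower bounds build their norms in the same way. We construct finite sets $\mathcal A\subset\{0,1\}^d$ and $\mathcal B\subset\R^d_{\ge0}$ with $\langle a,b\rangle\le1.1$ for all $a\in\mathcal A$ and $b\in\mathcal B$. We then set
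\begin{equation}\label{eq:norm}
\|z\|=\max\Bigl\{\|z\|_\infty,\ \frac1{1.1}\max_{b\in\mathcal B}\langle|z|,b\rangle\Bigr\}.
\end{equation}
This norm is unconditional. The set $\mathcal A$ lies in its unit ball, and each $b\in\mathcal B$ has dual norm at most $1.1$. Appending zero coordinates to all the vectors gives a norm in any larger dimension.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take a binary tree of depth $L$ with leaves $0,\ldots,2^L-1$. In this proof the rounds are $1,\ldots,T$, with $T<2^L$. Give each nonroot node an independent uniform color from a set of ten. The \emph{word} of a node lists the turns and colors on the path to it.

The \emph{cover} of round $s$ is the set of right siblings of the nodes on the path to leaf $s-1$. It has at most one node at each depth, and its subtrees partition the leaves $t\ge s$.

\medskip\noindent\textbf{The vectors.}
For each possible word $\omega$ of length $i$ and each $r\in[100L]$, choose a hash value $H_r(\omega)\in[100L]$. Put
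\[
f(\omega)=\sum_re_{(i,r,H_r(\omega))}\in\R^d,\qquad d=10^4L^3 .
\]
Let $y_t$ be the sum of $f(\omega)$ over the nonempty prefixes of the word of leaf $t$. Let $b_s$ be $1/(100L)$ times the sum of $f(\omega)$ over the words of the cover of $s$. Let $\mathcal A$ and $\mathcal B$ consist of these vectors for all leaves, rounds and colorings.

Consider any leaf word and any cover, possibly from different colorings. At most one word of the cover is a prefix of the leaf word. The inner product of their vectors is the indicator of this event, plus $1/(100L)$ times the number of hash collisions between distinct words.

For independent uniform hashes, the number of collisions is binomial with mean at most $L$. It reaches $10L$ with probability at most $(e/10)^{10L}\le e^{-10L}$. There are at most $20^L\cdot200^L<e^{9L}$ pairs. We can therefore fix the hashes so that every inner product exceeds its indicator by at most $0.1$. Use the norm \eqref{eq:norm}.

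\medskip\noindent\textbf{The tests.}
Let $\mathcal F_s$ be generated by the colors on the paths to the leaves $0,\ldots,s-1$, together with any private randomness of the forecaster. Then $\mu_s$ is $\mathcal F_s$-measurable, and the colors of the cover of $s$ are independent of $\mathcal F_s$. Thus $\langle a,\E[b_s\mid\mathcal F_s]\rangle\le0.1+0.1$ for every $a\in\mathcal A$.

The test $g_s=b_s-\E[b_s\mid\mathcal F_s]$ has dual norm at most $2.2$. For every coloring,
\[
\langle y_t,g_s\rangle\ge0.8\quad(t\ge s),\qquad\langle y_t,g_s\rangle\ge-0.2\quad(t<s).
\]
For a forecast $p$ of total weight $W=\sum_t\mu_t(p)>0$, pair its error with $\sum_s\mu_s(p)g_s/W$. The pairs with $t\ge s$ carry at least half the weight, so
\[
2.2\,\Bigl\|\sum_t\mu_t(p)(y_t-p)\Bigr\|\ge0.3\,W-\sum_s\mu_s(p)\langle p,g_s\rangle .
\]
Sum over $p$ and take expectations. The last term vanishes because $\E[g_s\mid\mathcal F_s]=0$. We obtain $\E\,\CAL_T\ge0.3\,T/2.2\ge T/8$ for every $T<2^L$, where $L=(d/10^4)^{1/3}$.
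\end{proof}

\section{The Limits of Fixed Weights}\label{sec:fixed}

Against fixed weights, a test needs to separate each pair of rounds only in expectation. This relaxation saves a factor of almost $L$ in the dimension.

\begin{lemma}\label{lem:rs}
Let $r$ be a large integer and let $L=2^{r^3}$. In dimension $d\le L^2\,2^{O(r^2\log r)}$ there are sets $\mathcal A,\mathcal B$ as in Section~\ref{sec:lower}, and random vectors $a_t\in\mathcal A$ and $b_s\in\mathcal B$ for $0\le s,t<2^L$, such that
\[
\E\langle a_t,b_s\rangle\ge0.9\quad(t>s),\qquad\E\langle a_t,b_s\rangle\le0.2\quad(t\le s).
\]
\end{lemma}
\begin{proof}
Put $k=2^r$, $K=2^{r^2}$, $q=10r^2$ and $D=r^2k$. Choose primes
\[
p\in[K,2K],\qquad p'\in[10rKD^{r+1},\,20rKD^{r+1}].
\]
Both exceed $q$. We use the $k$-adic and the $K$-adic intervals of the set of positions $[0,L)$. Each position lies in $r^2$ proper $k$-adic intervals, including a singleton. It lies in $r$ $K$-adic intervals that are not singletons.

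A \emph{table} $\tau$ assigns a value $\tau_I\in\{0,\ldots,q-1\}$ to each proper $k$-adic interval $I$. For a position $i$, split $[0,i)$ into maximal $k$-adic intervals. There are at most $D$ of them. Let $f_i^\tau$ be the polynomial of degree less than $D$ whose coefficients are their table values, from left to right.

For tables $\tau,\tau'$ and a position $i$, define three numbers.
\begin{itemize}
\item $\alpha_i$ is the indicator that $\tau_I\ne\tau'_I$ for every proper $k$-adic interval $I\ni i$.
\item $\beta_i$ is the indicator that $f^\tau_{\min U}(j)\equiv f^{\tau'}_{\min U}(j)\pmod p$ for every nonsingleton $K$-adic interval $U\ni i$. Here $j\in\{0,\ldots,K-1\}$ is the number of the child of $U$ that contains $i$.
\item $\theta_i$ is the fraction of points of $\mathbb F_{p'}$ at which $f_i^\tau$ and $f_i^{\tau'}$ agree.
\end{itemize}
For $x,x'\in\{0,1\}^L$, set
\[
\Phi(x,\tau;x',\tau')=\sum_{i<L}x_i(1-x_i')\,\alpha_i\beta_i\theta_i .
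\]
Each of $\alpha_i,\beta_i,\theta_i$ is the inner product of a zero--one vector depending on $\tau$ with a nonnegative vector depending on $\tau'$. The dimensions are $q^{r^2}$, $p^r\le2^rL$ and $p'^2$, respectively. Taking tensor products and concatenating over $i$, we can write $\Phi=\langle a(x,\tau),b(x',\tau')\rangle$ in the stated dimension. Let $\mathcal A$ and $\mathcal B$ consist of all these vectors.

\medskip\noindent\textbf{Boundedness.}
If every $\alpha_i$ vanishes, then $\Phi=0$. Otherwise let $i_0$ be the first position with $\alpha_{i_0}=1$. For $i>i_0$, one interval in the splitting of $[0,i)$ contains $i_0$. Hence $f_i^\tau\ne f_i^{\tau'}$ modulo either prime, and $\theta_i\le D/p'$.

For the same reason, at most $D$ children pass the congruence in any $K$-adic interval $U$ with $\min U>i_0$. Descending through the levels, such an interval contains at most $D^r$ positions with $\beta_i=1$. The positions after $i_0$ form a union of at most $rK$ such intervals. So the terms with $i>i_0$ sum to at most $rKD^{r+1}/p'\le0.1$, and $\Phi\le1.1$.

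\medskip\noindent\textbf{Separation.}
Write each round as an $L$-bit string, with the most significant bit first. For each $I$, choose a uniformly random function from $\{0,1\}^I$ to $\{0,\ldots,q-1\}$. Let $\tau(t)_I$ be its value on the bits of $t$ in $I$. Put $a_t=a(t,\tau(t))$ and $b_s=b(s,\tau(s))$.

If $t=s$, the inner product is zero. Otherwise let $i$ be the first position at which $t$ and $s$ differ. The tables agree on all intervals inside $[0,i)$. Hence $\beta_i=\theta_i=1$, and all earlier $\alpha$'s vanish. With probability at least $1-r^2/q=0.9$, we also have $\alpha_i=1$. In that case $i_0=i$, and $\Phi-\one\{t>s\}\in[0,0.1]$. Since $0\le\Phi\le1.1$ always, both bounds follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Take the largest $r$ whose construction fits in dimension $d$. Then $L\ge d^{1/2-o(1)}$. Use the norm \eqref{eq:norm}, let $2\le T\le2^L$, and play $y_t=a_t$.

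Group the indices $s$ that have identical rows in $P$. Test each group with $b_{s_0}$, where $s_0$ is its least index. The forecast of the group averages rounds $t\le s_0$ and is replayed only in rounds $t>s_0$. Because the weights are deterministic, Lemma~\ref{lem:rs} gives
\[
\E\sum_{\text{groups }J}\Bigl\|\sum_{s\in J}\sum_tQ_{ts}(y_t-p_s)\Bigr\|\ge\frac{0.9-0.2}{1.1}\,(T-1).
\]
Fix a sequence that attains this bound. The sum is continuous in the outcomes. A small generic perturbation within the unit ball makes the forecasts of different groups distinct from each other and from $p_{\rm init}$. After this perturbation the sum is at most $\CAL_T$, and it still exceeds $(T-1)/2$.
\end{proof}

The harmonic algorithm satisfies $\CAL_T\le18\gamma T/\log T$ \cite[Section~3]{FM}. These norms therefore have $\gamma\ge d^{1/2-o(1)}$, although Theorem~\ref{thm:upper} calibrates them in $\exp(\widetilde O(d^{1/3}))$ rounds.

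\section{Polytopes and Approachability}\label{sec:app}

Theorem~\ref{thm:upper} also applies to sets with no symmetry, by passing to slack variables.

\begin{corollary}[Polytopes]\label{cor:poly}
Let $\cY$ be an affine image of a polytope with $d$ facets. Measure error in the norm with unit ball $(\cY-\cY)/2$. Then $\varepsilon$-calibration is achievable at every horizon \eqref{eq:horizon}.
\end{corollary}
\begin{proof}
Slack variables identify the polytope with $\mathcal P=\mathcal V\cap\R^d_{\ge0}$, where $\mathcal V$ is an affine subspace. The set $\{z:|z|\le x\text{ for some }x\in\mathcal P\}$ is an unconditional unit ball containing $\mathcal P$. Lift each outcome to $\mathcal P$ and apply Theorem~\ref{thm:upper} with this norm.

The error vector $z$ of a forecast is parallel to $\mathcal V$. If its norm is $\lambda>0$, then $|z|\le\lambda x$ for some $x\in\mathcal P$. Hence $x\pm z/\lambda\in\mathcal P$, so $z\in\lambda(\mathcal P-\mathcal P)/2$. Now map back to $\cY$.
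\end{proof}

In the response formulation of approachability~\cite[Section~5]{FM}, we are given a compact convex action set $\mathcal X$ and a map $b:\cY\to\mathcal X$. The loss is the distance from $\frac1T\sum_ty_t\otimes x_t$ to $\conv\{y\otimes b(y):y\in\cY\}$, in the norm with unit ball $\conv\{\pm y\otimes x\}$. By \cite[Lemma~5.2]{FM}, playing $x_t=\sum_p\mu_t(p)b(p)$ gives loss at most $\CAL_T/T$, where calibration is measured with unit ball $\conv(\cY\cup-\cY)$. This ball contains $(\cY-\cY)/2$, so we obtain the following.

\begin{corollary}[Approachability]
Let $\cY$ be an unconditional unit ball in $\R^d$, or a polytope as in Corollary~\ref{cor:poly}. For every action set and response map, approachability loss at most $\varepsilon$ is achievable at every horizon \eqref{eq:horizon}.
\end{corollary}

This guarantee depends on the outcome set. One might instead hope that every approachability problem has a horizon polylogarithmic in the number of actions, as swap regret does. The search for such extensions motivated~\cite{FM}. A short example rules out a general one.

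\begin{proposition}
Let $\cY=[-1,1]^d$, and let $\mathcal X$ be the simplex on the actions $0,\ldots,d$. Let $b(y)$ select the last positive coordinate of $y$, or action $0$ if there is none. For $T\le d/4-1$, every learner has approachability loss at least $1/2$ on some outcome sequence.
\end{proposition}
\begin{proof}
For $0\le s\le T$, choose $j_s$ independently and uniformly from $\{4s+1,\ldots,4s+4\}$. Let $y_t$ equal $1$ at the coordinates $j_0,\ldots,j_t$ and $-1$ elsewhere. Define a matrix $W$ as follows. Column $0$ is $e_{j_0}$. For $s<T$, column $j_s$ is $e_{j_{s+1}}$. Every other column $i$ is $-e_i$.

This matrix has dual norm one, and $y^{\mathsf T}Wb(y)\le0$ for every $y$. So the loss is at least $\frac1T\sum_ty_t^{\mathsf T}Wx_t$. In round $t$, every action contributes $1$, except for $j_t,\ldots,j_{T-1}$, which contribute $-1$. Given the past, any fixed action is one of these with probability at most $1/4$. The expected loss is therefore at least $1/2$.
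\end{proof}

\end{document}
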